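\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Spatial Autoregression with an Arbitrary Borel Regression Function:\\
Root-$n$ Inference from Smoothly Distributed Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are used in spatial autoregressive models because they can approximate any Borel function. Such approximation comes with no rate, whereas the usual theory for the spatial parameter needs one. We show that the regression function can be left arbitrary if the $q$-dimensional covariates have bounded first moments and their unknown joint log density is H\"older smooth of order $\alpha>q/2$. No mixing condition is needed, and long memory Gaussian fields are included. For contiguity weights of bounded degree and i.i.d.\ errors with more than two moments, we construct a root-$n$ consistent estimator and asymptotically exact confidence intervals. Both properties are uniform over all Borel regression functions with bounded fourth moment. On the queen lattice, if the covariates are also stationary and ergodic and the unknown error density has a Lipschitz score, one update with a neural network attains the semiparametric efficiency bound at every such function, however slowly the network converges. The threshold is sharp: for $\alpha<q/2$ no estimator is uniformly root-$n$ consistent, even with normal errors and a bounded regression function.
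\end{abstract}

\section{Introduction}

Outcomes in neighboring regions can resemble each other for two reasons. The regions may influence one another, or they may have similar characteristics. The spatial autoregressive (SAR) model is meant to separate these explanations. In its partially specified form it reads
\begin{equation}\label{model}
y_s=\rho\sum_{t=1}^n w_{st}y_t+g(x_s)+\varepsilon_s,\qquad s=1,\ldots,n,
\end{equation}
where the $w_{st}$ are known weights, $x_s\in\R^q$ holds the covariates, and $\rho$ measures the interaction. Covariates are usually spatially correlated themselves. Any part of $g$ that the analyst fails to capture may then be spatially correlated too, and be mistaken for interaction.

Wang and Andrews \cite{WA} proposed to represent $g$ by a single layer neural network and to use a non-Gaussian likelihood. They had two aims: to accommodate any Borel function $g$, and to gain efficiency under heavy tailed errors. Their asymptotic theory, however, takes $g$ to be exactly a linear term plus a network of known size, and takes the error density as known. Can the two aims be met as stated? A network can be consistent for every $g$, but arbitrarily slowly, while inference on $\rho$ requires a bias of smaller order than $n^{-1/2}$.

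For linear $g$, Lee \cite{Lee} analyzed the Gaussian likelihood, and Robinson \cite{Rob} and Debarsy, Verardi and Vermandele \cite{DVV} developed efficient estimation with an unknown error density. For nonparametric $g$, Su and Jin \cite{SJ} used local polynomials and Zhang and Yang \cite{ZY} used sieves, both for smooth $g$. Geniaux \cite{Gen} recently combined boosting with a quadratic moment that is insensitive, to first order, to errors in $g$. The general theory of such moments typically asks for the rate $n^{-1/4}$ \cite{DML}. Higher order orthogonality reduces this to slower polynomial rates \cite{MSZ,JMS,BJW}.

In partially linear regression with independent observations, one can compensate for a rough regression function by modeling the regressor of interest given the covariates \cite{RMN}. The two degrees of smoothness should then add up to at least $q/2$; see Donald and Newey \cite{DN}, Robins et al.\ \cite{RTLV} and Newey and Robins \cite{NR}. This is the closest precedent for our threshold. It does not cover (\ref{model}), where the regressor of interest is built from the same rough $g$ at other sites, and where the sample is a single, possibly strongly dependent, field.

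The purpose of this paper is to meet both aims without any smoothness of $g$. We assume instead that the joint density of the covariates is locally smooth. We match sites with almost equal covariates into small groups, and condition on the unordered data in each group. The main observation is that the probability that a given site holds a given data point is, to high accuracy, a low degree polynomial in the covariate of that point. Residuals from a polynomial fit within the group are therefore almost exactly centered given all other groups, \emph{whatever quantity was fitted}. This removes the bias due to $g$ and makes mixing conditions unnecessary. It also allows a network to be trained on the whole sample, where it affects only the variance.

Conditioning on unordered data comes from conditional and local permutation tests \cite{Ros,BWBS,KNBW}. That conditional centering can replace mixing is due to Guyon and K\"unsch \cite{GK} and Comets and Jan\v{z}ura \cite{CJ}, using the method of Bolthausen \cite{Bol}. We also use quadratic moments with zero diagonal \cite{KP,LL}, score matching \cite{Cox,Hyv}, and Le Cam's one-step estimator \cite{vdV}.

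In Sections 2 and 3 we give the assumptions and the estimators, and Section 4 treats identification. In Section 5 we prove uniform asymptotic normality (Theorem \ref{uniform}) and, on the lattice, efficiency at each fixed regression function (Theorem \ref{efficient}). In Section 6 we show that the threshold $q/2$ in Theorem \ref{uniform} cannot be lowered. We do not settle the boundary case $\alpha=q/2$. The results are asymptotic with $q$ fixed, and we make no claim about small samples.

\section{Model Specification}

Write $Y=(y_s)$, $X=(x_s)$, $W=(w_{st})$ and $g=(g(x_s))$, and let $\rho_0$ be the true parameter. Put
\[
u(\rho)=(I-\rho W)Y,\qquad G(\rho)=W(I-\rho W)^{-1}.
\]
We omit the argument at $\rho_0$. Thus $u=g+\varepsilon$, the spatial lag is $z=WY=Gu$, and $u(\rho)=u+(\rho_0-\rho)z$. We adopt the following assumptions, whose constants do not depend on $n$.

\begin{ass}\label{aW}
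$W=D^{-1}A$, where $A$ is the adjacency matrix of an undirected graph without loops and $D=\diag(d_s)$ holds its degrees, with $1\le d_s\le k$.
\end{ass}
\begin{ass}\label{arho}
$|\rho_0|\le\kappa_0$, where $0<\kappa_0<\kappa<1$ and $\kappa$ is known.
\end{ass}
\begin{ass}\label{aeps}
The errors are i.i.d.\ and independent of $X$, with mean zero, variance $\sigma^2\ge1/L$, and $\E|\varepsilon_s|^{2+\nu}\le L$ for some $0<\nu\le2$.
\end{ass}
\begin{ass}\label{ag}
The function $g$ is Borel measurable, $n^{-1}\sum_s\E g(x_s)^4\le L$, and $n^{-1}\sum_s\E|x_s|\le L$.
\end{ass}
\begin{ass}\label{aX}
$X$ has a positive density $p$ on $(\R^q)^n$, and $\ln p$ is $\alpha_0=\lceil\alpha\rceil-1$ times continuously differentiable. Its partial derivatives of orders $2,\ldots,\alpha_0$ are bounded by $L$. Each derivative of order $\alpha_0$ changes by at most $L|v|^{\alpha-\alpha_0}$ when one $x_s$ is shifted by $v$, $|v|\le1$. It is enough that this hold for the conditional density of $X$ given some latent variable $Z$, with $(X,Z)$ independent of the errors.
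\end{ass}

Assumption \ref{aW} covers row standardized rook and queen contiguity, on lattices and on irregular maps. A linear term $x_s'\beta$ is part of $g$. Assumption \ref{aX} is local, and requires no decay of dependence with distance. It holds for every $\alpha>1$, with a suitable $L$, in the following cases.
\begin{itemize}
\item $X$ is Gaussian and the covariance matrix of $x_s$ given the other covariates is bounded below. The precision matrix then has bounded entries. This includes covariates that follow a Gaussian SAR model of their own. It also includes every stationary Gaussian field whose spectral density is bounded below, however long its memory.
\item $x_s=Z_s+\eta_s$, where $Z$ is any field and the $\eta_s$ are i.i.d.\ nondegenerate normal vectors independent of $Z$. This is the nugget effect of geostatistics.
\item $X$ is a finite range Gibbs field whose potentials have uniformly bounded derivatives of each order $\ge2$. The interaction may be arbitrarily strong. Here $Z$ is the configuration outside the sample.
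\end{itemize}

\section{Estimating Functions}

Let $N=\lceil\ln n\rceil$, and let $h$ be the largest integer power of $2$ not exceeding $N^3n^{-1/q}$. We call the cubes of the grid $h\Z^q$ inside $[-N,N]^q$ \emph{cells}. For each cell, divide the sites whose covariates fall in it at random into as many groups of size $N$ as possible. Every remaining site forms a group by itself.

Let $P$ be the orthogonal projection that fits, separately in each group, a polynomial in $x_s$ of degree at most $\ell=\lceil q/2\rceil$. Let $P_0$ replace each entry of a vector by its group mean, and put $H=I-P_0$. For a matrix $B$, we obtain $B^\circ$ by setting $B_{st}=0$ whenever $s$ and $t$ are in the same group. We write $[v]=\max(-N,\min(v,N))$. Clipping, absolute values and squares of vectors are taken entrywise.

\paragraph{A starting value.} Let $\bar\rho$ minimize
\[
M(\rho)=|u(\rho)'HAHu(\rho)|+\sup_{|\rho_1|\le\kappa}|u(\rho)'HG(\rho_1)P_0u(\rho_1)|,\qquad|\rho|\le\kappa .
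\]

\paragraph{A Moran type estimator.} Put
\[
R(\rho)=(I-P)[u(\rho)],\qquad S(\rho)=R(\rho)'A^\circ R(\rho).
\]
Let $\tilde\rho$ be a zero of $S$ in $[-\kappa,\kappa]$ closest to $\bar\rho$, or $\bar\rho$ if there is none. Let $r_s(\rho)$ be the sample variance of $R(\rho)$ in the group of $s$. Sample variances and covariances have divisor $N-1$, and are zero for singletons. The standard error is $\mathrm{se}=V(\tilde\rho)^{1/2}/D_*(\tilde\rho)$, where
\[
V(\rho)=2\sum_{s,t}(HA^\circ H)_{st}^2\,r_s(\rho)r_t(\rho),\qquad D_*(\rho)=2\sum_s(AG(\rho))_{ss}\,r_s(\rho).
\]

\paragraph{The network update.} Let $F$ be the logistic function. Consider networks $\sum_{i=1}^N\lambda_iF(\gamma_{i0}+x'\gamma_i)$ with all parameters in $2^{-N}\Z\cap[-N,N]$. Let $\mathcal A_n$ consist of the functions $a(x,u)=\phi_2(u-\phi_1(x))$, where $\phi_1$ and $\phi_2$ are such networks on $\R^q$ and $\R$. They play the roles of $g$ and of the error score.

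Round $\tilde\rho$ to the nearest point $\rho^*$ of $n^{-1/2}\Z\cap[-\kappa,\kappa]$. Put $u^*=u(\rho^*)$ and $B=G(\rho^*)^\circ$, and let $\omega=1+P_0|B|P_0[u^*]^2$, where $|B|=(|B_{st}|)$. Let $\hat a$ minimize
\begin{equation}\label{loss}
\sum_s\omega_s\{a(x_s,u^*_s)^2-2\partial_ua(x_s,u^*_s)\}
\end{equation}
over $\mathcal A_n$, with ties broken in a fixed order. Writing $\hat a$ also for the vector $(\hat a(x_s,u_s^*))$, define
\begin{equation}\label{update}
\hat\rho=\rho^*+\frac{\hat a'(I-P)B[u^*]}{n\hat{\cI}},\qquad
\hat{\cI}=\frac{\|\hat a\|^2}{n}\,\frac{\|(I-P)B[u^*]\|^2}{n}+\frac{\tr(B^2)}{n}.
\end{equation}
None of these estimators uses $\alpha$, $L$ or the density $p$.

\section{Model Identification}

Within a group, the variation of a rough $g$ acts like additional noise, with a variance that changes from group to group. We therefore need a moment that identifies $\rho$ under arbitrary heteroskedasticity.

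\begin{lem}\label{ident}
Let Assumptions \ref{aW} and \ref{arho} hold, let $|\rho|\le\kappa$, and put $T=I+(\rho_0-\rho)G$. For every nonnegative diagonal matrix $\Sigma$,
\[
|\tr(T'AT\Sigma)|\ge\frac{|\rho_0-\rho|}{2k}\tr\Sigma .
\]
Moreover, $(AG)_{ss}\ge1/(2k)$ for every $s$.
\end{lem}
\begin{proof}
Let $\mu_s$ be the spectral measure of the symmetric matrix $D^{-1/2}AD^{-1/2}$ at the $s$th coordinate vector. It is supported on $[-1,1]$, has mean zero, and satisfies $d_s\int\lambda^2d\mu_s=\sum_tA_{st}/d_t\ge1/k$. With $T(\lambda)=(1-\rho\lambda)/(1-\rho_0\lambda)>0$,
\[
(T'AT)_{ss}=d_s\int\lambda\{T(\lambda)^2-1\}\,d\mu_s=(\rho_0-\rho)\,d_s\int\lambda^2\frac{T(\lambda)+1}{1-\rho_0\lambda}\,d\mu_s .
\]
Also $(AG)_{ss}=d_s\int\lambda^2(1-\rho_0\lambda)^{-1}d\mu_s$. Both claims follow from $0<1-\rho_0\lambda\le2$.
\end{proof}

\section{Asymptotic Results}

Throughout this section Assumptions \ref{aW}--\ref{aX} hold with $\alpha>q/2$. Until Section \ref{seceff} we work along an arbitrary sequence of models with the same constants, so that the conclusions are uniform. The letters $c$ and $C$ denote positive constants that may change from line to line.

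\subsection{Preliminary}

Call a matrix \emph{summable} if its absolute row and column sums are bounded by a constant. Such matrices are closed under products and are bounded on every $\ell^p$. The matrices $A$, $P_0$ and $H$ are summable. So is $G(\rho)$, because $d_s(W^j)_{st}=d_t(W^j)_{ts}$ and $|G(\rho)_{st}|\le G(\kappa)_{st}$. Call a quantity \emph{polylogarithmic} if it is bounded by $CN^C$.

\begin{lem}\label{density}
(a) The conditional density of one or two of the $x_s$, given $Z$ and the others, is bounded by $C$. It changes by at most $C|v|^{\min(\alpha,1)}$ under a shift $|v|\le1$.

(b) If $\alpha>1$, the event $\Omega_n=\{\max_s|\nabla_s\ln p(X)|\le N^2\}$ has probability $1-O(n^{-2})$.
\end{lem}
\begin{proof}
Let $\alpha>1$. For a shift $|v|\le1$ of at most two sites,
\[
p(X+v)\ge p(X)\exp\{v'\nabla\ln p(X)-C\}.
\]
Integrating over $v$ shows that the conditional density $p_1$ satisfies $1\ge c\,p_1(1+|\nabla\ln p_1|)$. Hence $p_1$ and its gradient are bounded. Integrating over $X$ gives $\E\exp\{v'\nabla_s\ln p\}\le C$, and (b) follows from Markov's inequality and a union bound. If $\alpha\le1$, then $\ln p_1$ changes by at most $C|v|^\alpha$, and the same integration over $v$ gives (a).
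\end{proof}

For $\alpha\le1$ let $\Omega_n$ be the whole sample space. There are $O(n/N^2)$ cells, each leaving fewer than $N$ singletons, and $O_p(n/N)$ covariates lie outside the cells. Together with Lemma \ref{density}(a), this gives
\begin{equation}\label{small}
\rank P=o_p(n),\qquad\sum_{s\ne t\text{ in one group}}G(\kappa)_{st}=O_p(nh^q)=o_p(n).
\end{equation}
Since $\E\sum_s|u_s|^{2+\nu}=O(n)$, we have $\E\|u-[u]\|^2=o(n)$. H\"older's inequality also gives $\sum_s\beta_s(P_0u^2)_s=o_p(n)$ whenever the $\beta_s$ are bounded and $\sum_s|\beta_s|=o_p(n)$. In particular,
\begin{equation}\label{trace}
\tr(Q_1P_0Q_2\Sigma)=o_p(n)
\end{equation}
if $Q_1,Q_2$ are summable and $\Sigma$ is diagonal with $0\le\Sigma_{ss}\le2(P_0u^2)_s$. Indeed, the diagonal entries of $Q_1P_0Q_2$ are bounded, and their absolute sum is at most $C\rank P_0$.

Let $\cG$ be generated by $Z$, the groups, and the \emph{unordered} set of points $(x_s,u_s)$ in each group. Given $\cG$, only the assignment $\pi$ of points to sites within the groups is random. The law of $u_s$ given $x_s$ is the same at every site, and reassignment does not change the cell of any site. Therefore
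\begin{equation}\label{perm}
\PP(\pi\mid\cG)\propto p(X^\pi),
\end{equation}
where $X^\pi$ is the resulting covariate array. Neither $g$ nor the error law appears in (\ref{perm}). Let $\cG_j$ be generated by $\cG$ and the assignments in all groups other than $j$.

\begin{lem}\label{key}
There is $c>0$ such that the following hold on $\Omega_n$, uniformly over the groups.

(a) Given $\cG$ and all other assignments, the joint assignment in any set of at most six groups has probabilities within a factor $1+O(n^{-c})$ of uniform.

(b) Let group $j$ have covariate values $x_{(1)},\ldots,x_{(N)}$. For each of its sites $s$ there is a $\cG_j$-measurable polynomial $\Pi_s$ of degree at most $\ell$ such that
\[
\PP(x_s=x_{(i)}\mid\cG_j)=\Pi_s(x_{(i)})+O(n^{-1/2-c}),\qquad i=1,\ldots,N.
\]
\end{lem}
\begin{proof}
We may assume $\alpha\le\ell+1$, since Assumption \ref{aX} with a larger order implies it with order $\ell+1>q/2$. Move at most $6N$ covariates within their cells. If $\alpha>1$, each first derivative of $\ln p$ changes by $o(1)$, and so remains $O(N^2)$. For any $\alpha$ it follows that $\ln p$ changes by $O(N^3h^{\min(\alpha,1)})$. Now (a) follows from (\ref{perm}).

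For (b), let $X^0$ be the array in which all covariates of group $j$ are moved to the center of their cell. Let $v_i$ be the displacement of $x_{(i)}$ from that center. Expand $\ln p$ at $X^0$ to order $\alpha_0\le\ell$. The terms of degree $i$ sum to $O(N^Ch^i)$, and the remainder is $O(N^Ch^\alpha)$. Exponentiate and discard the terms of degree above $\alpha_0$. Numbering the sites of the group $1,\ldots,N$, we obtain
\[
p(X^\pi)/p(X^0)=\Pi(v_{\pi(1)},\ldots,v_{\pi(N)})+O(N^Ch^\alpha),
\]
where $\Pi$ has degree at most $\ell$ and does not depend on $\pi$. The left side is $1+o(1)$. The error is $O(n^{-1/2-c})$ because $\alpha>q/2$.

By (\ref{perm}) it remains to sum a monomial of $\Pi$ over all $\pi$ with $\pi(s)=i$. The result is a constant times
\[
v_i^{\gamma_0}\sum v_{i_1}^{\gamma_1}\cdots v_{i_m}^{\gamma_m},\qquad|\gamma_0|+\cdots+|\gamma_m|\le\ell,
\]
where the $\gamma$'s are multi-indices and $i_1,\ldots,i_m$ are distinct and different from $i$. By inclusion and exclusion, the sum is a linear combination of products, of the same total degree, of the power sums
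\[
\sum_{i'\ne i}v_{i'}^\gamma=\sum_{i'=1}^Nv_{i'}^\gamma-v_i^\gamma .
\]
The full power sums do not depend on $i$. The result is therefore a polynomial in $v_i$ of degree at most $\ell$, with coefficients that do not depend on $i$.
\end{proof}

Call a vector $a$ \emph{attached} if, in each group $j$, $a_s=\varphi_j(x_s,u_s)$ for a $\cG$-measurable function $\varphi_j$. Its entries move with the points under reassignment. If $a$ is attached, so are $Pa$ and $P_0a$. The residual $R=(I-P)a$ is orthogonal to polynomials in each group. Lemma \ref{key}(b) thus gives, for \emph{every} attached $a$ with polylogarithmic entries,
\begin{equation}\label{centered}
\E(R_s\mid\cG_j)=O(n^{-1/2-c})\quad\text{on }\Omega_n,\text{ for $s$ in group $j$}.
\end{equation}
Let $\E_*$ denote expectation, given $\cG$, under independent uniform assignments. With probability tending to one, $\PP(\Omega_n^c\mid\cG)\le1/n$. We work on this event when conditioning on $\cG$.

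\begin{lem}\label{lln}
(a) Given $\cG$, let $U$ be a sum of terms, each involving the assignments in one, two or three groups. Suppose that for each group the supremum norms of the terms involving it have a polylogarithmic sum. Then $\E(|U-\E_*U|\mid\cG)=O(n^{1-c})$.

(b) Let $\xi$ have polylogarithmic entries and $\E\|\xi\|^2=O(n)$. If its restriction to each group $j$ is $\cG_j$-measurable, then $\|(P-P_0)\xi\|^2=o_p(n)$.
\end{lem}
\begin{proof}
(a) Expand $(U-\E_*U)^2$. Each product involves at most six groups. By Lemma \ref{key}(a), replacing its conditional expectation by $\E_*$ causes a total error of $O(n^{2-c}N^C)$. Under $\E_*$, terms without a common group are independent, and the rest contribute $O(nN^C)$.

(b) The average of a block of $P-P_0$ over all assignments is invariant under permutations, annihilates constants, and has bounded trace. It is therefore at most $C/N$ times the identity. By Lemma \ref{key}(a), $\E\|(P-P_0)\xi\|^2\le CN^{-1}\E\|\xi\|^2+o(1)$.
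\end{proof}

\begin{lem}\label{clt}
Let $a$ and $b$ be attached, with polylogarithmic entries. Let $B=B^\circ$ be $\cG$-measurable and summable. Put $R=(I-P)a$, $S=R'Bb$ and $V=\E_*S^2$. Then, uniformly for bounded $\lambda$,
\[
\E(e^{i\lambda S/\sqrt n}\mid\cG)-e^{-\lambda^2V/(2n)}\xrightarrow{p}0 .
\]
If $r_s$, $v_s$ and $c_s$ are the sample variances of $R$ and $b$ and their sample covariance in the group of $s$, and $\tilde B=HBH$, then
\begin{equation}\label{variance}
V=\sum_sr_s(HBP_0b)_s^2+\sum_{s,t}\big(\tilde B_{st}^2r_sv_t+\tilde B_{st}\tilde B_{ts}c_sc_t\big).
\end{equation}
\end{lem}
\begin{proof}
Among the terms $R_sB_{st}b_t$, let $T_j$ be the sum of those with $s$ in group $j$. Let $U_j$ be the sum of those with $s$ or $t$ in group $j$. Both are polylogarithmic, $S=\sum_jT_j$, and $S-U_j$ is $\cG_j$-measurable. Since $B=B^\circ$, (\ref{centered}) gives $\E(T_j\mid\cG_j)=O(n^{-1/2-c})$ on $\Omega_n$.

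Let $\varphi(\lambda)=\E(e^{i\lambda S/\sqrt n}\mid\cG)$. In $\varphi'(\lambda)=in^{-1/2}\sum_j\E(T_je^{i\lambda S/\sqrt n}\mid\cG)$, substitute
\[
e^{i\lambda S/\sqrt n}=e^{i\lambda(S-U_j)/\sqrt n}+i\lambda n^{-1/2}U_je^{i\lambda S/\sqrt n}+O(U_j^2/n).
\]
The first and last terms contribute $O(n^{-c})$ in total, so
\[
\varphi'(\lambda)=-\lambda\,\E\Big(n^{-1}\sum_jT_jU_j\,e^{i\lambda S/\sqrt n}\Bigm|\cG\Big)+O(n^{-c}).
\]
Lemma \ref{lln}(a) applies to $\sum_jT_jU_j$ because $B$ is summable. Its $\E_*$-mean is $V$, since $\E_*T_j(S-U_j)=0$. Hence $\varphi'=-\lambda(V/n)\varphi+O(n^{-c})$. Solving this equation, with $\varphi(0)=1$ and $V\ge0$, proves the first claim.

Under $\E_*$ the groups are independent. The vectors $R$ and $Hb$ are centered, with covariance matrices $H\diag(r)$ and $H\diag(v)$ and cross covariance $H\diag(c)$. Expanding the square of $S=R'BP_0b+R'BHb$ gives (\ref{variance}).
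\end{proof}

\subsection{Consistency Results}

In this subsection and the next, $R=R(\rho_0)$ and $r_s=r_s(\rho_0)$.

\begin{lem}\label{consistent}
We have $r_s\ge\sigma^2/4$ for all but $o_p(n)$ sites, and $\bar\rho-\rho_0\xrightarrow{p}0$.
\end{lem}
\begin{proof}
Condition on $X$ and the groups. In a group of size $N$, the length of $(I-P)u$ is at least the distance from $\varepsilon$ to the span of $g$ and the polynomials. This span has bounded dimension. The squared length therefore exceeds $N\sigma^2/2$ with probability tending to one, uniformly over groups. As $\|u-[u]\|^2=o_p(n)$, the first claim follows.

In $M(\rho)$ write $u(\rho)=Tu$, with $T=I+\Delta G$ and $\Delta=\rho_0-\rho$, and likewise $u(\rho_1)=T_1u$. Replacing $u$ by $[u]$ causes an error $o_p(n)$. Put $\mu=P_0[u]$, and let the diagonal matrix $\Sigma$ hold the group variances of $[u]$. For a $\cG$-measurable summable $Q$, Lemma \ref{lln}(a) gives
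\[
[u]'Q[u]=\mu'Q\mu+\tr(QH\Sigma)+o_p(n).
\]
By (\ref{trace}) and $H\mu=0$, the two forms in $M(\rho)$ equal, up to $o_p(n)$,
\[
\tr(T'AT\Sigma)+\Delta^2(HG\mu)'A(HG\mu)\qquad\text{and}\qquad\Delta\,(HG\mu)'G(\rho_1)P_0T_1\mu .
\]
This is uniform in $(\rho,\rho_1)$, because all terms have Lipschitz constants $O_p(n)$.

Both expressions vanish at $\rho=\rho_0$, so $M(\bar\rho)=o_p(n)$. Now evaluate them at $\rho=\bar\rho$. The second, with $\rho_1=\rho_0$, gives $|\Delta|\,\|HG\mu\|^2=o_p(n)$. The first then gives $\tr(T'AT\Sigma)=o_p(n)$. Since $\tr\Sigma\ge\sum_sr_s$, Lemma \ref{ident} shows that $\Delta\xrightarrow{p}0$.
\end{proof}

\subsection{Asymptotic Distribution}

\begin{thm}\label{uniform}
Under Assumptions \ref{aW}--\ref{aX} with $\alpha>q/2$,
\[
\frac{\tilde\rho-\rho_0}{\mathrm{se}}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\mathrm{se}=O_p(n^{-1/2}).
\]
Both statements hold uniformly over all graphs, parameters, error laws, regression functions and covariate laws that satisfy the assumptions with given constants.
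\end{thm}
\begin{proof}
We first find the distribution of $S(\rho_0)$. Apply Lemma \ref{clt} with $a=[u]$, $b=R$ and $B=A^\circ$. Formula (\ref{variance}) reduces to $V(\rho_0)$. By (\ref{small}), the Frobenius norm satisfies $\|HA^\circ H-A\|_F^2=o_p(n)$. With Lemma \ref{consistent}, this gives $V(\rho_0)\ge cn$ with probability tending to one.

Since $r_s$ is constant on groups, $V(\rho_0)\le2\sum_{s,t}A^\circ_{st}r_sr_t$. Given $X$ and the groups, the two factors in each nonzero term are independent, and $r_s$ has mean at most $C\{1+(P_0g^2)_s\}$. Thus $V(\rho_0)=O_p(n)$ by Assumption \ref{ag}. As $V(\rho_0)$ is $\cG$-measurable, we conclude that
\begin{equation}\label{Snormal}
S(\rho_0)/V(\rho_0)^{1/2}\xrightarrow{d}N(0,1).
\end{equation}

Next we find the slope. The function $S$ is absolutely continuous, and almost everywhere
\[
\frac{dS}{d\rho}=-2R(\rho)'A^\circ(I-P)\big(z_s1\{|u_s(\rho)|<N\}\big)_{s}.
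\]
We have $\|R(\rho)-R\|\le|\rho-\rho_0|\,\|z\|$ and $\sum_sz_s^21\{|u_s|+2|z_s|\ge N\}=o_p(n)$. Uniformly on any shrinking neighborhood of $\rho_0$, the derivative is therefore $-2R'A^\circ(I-P)G[u]+o_p(n)$.

Lemma \ref{lln}(b) gives $\|(P-P_0)A^\circ R\|^2=o_p(n)$. Lemma \ref{lln}(a) and (\ref{trace}) give $\|P_0A^\circ R\|^2=o_p(n)$. So $P$ may be dropped from the derivative. The sample covariance of $R$ and $[u]$ in the group of $s$ is $r_s$. By Lemma \ref{lln}(a), (\ref{small}) and (\ref{trace}),
\[
R'A^\circ G[u]=\tr\{A^\circ GH\diag(r)\}+o_p(n)=\sum_s(AG)_{ss}r_s+o_p(n).
\]
Hence $dS/d\rho=-D_*(\rho_0)+o_p(n)$. By Lemmas \ref{ident} and \ref{consistent}, $D_*(\rho_0)\ge cn$ with probability tending to one.

Choose $\epsilon_n\to0$ such that $|\bar\rho-\rho_0|+n^{-1/2}=o_p(\epsilon_n)$. With probability tending to one, $S$ has exactly one zero within $\epsilon_n$ of $\rho_0$, and it is the zero closest to $\bar\rho$. It satisfies
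\[
\tilde\rho-\rho_0=\{1+o_p(1)\}S(\rho_0)/D_*(\rho_0)=O_p(n^{-1/2}).
\]
Finally, $r_s(\rho)\le2N^2$ and $\sum_s|r_s(\tilde\rho)-r_s|=O_p(N\sqrt n)$. Replacing $\rho_0$ by $\tilde\rho$ thus changes $V$ and $D_*$ by $o_p(n)$. The theorem follows from (\ref{Snormal}).
\end{proof}

\subsection{Efficiency}\label{seceff}

We now take the sampling scheme of \cite{WA}.

\begin{ass}\label{alattice}
The sites form an $n_1\times n_2$ lattice with queen contiguity, and $n_1,n_2\to\infty$. The covariates are the restriction of a stationary ergodic field on $\Z^2$. This field, $\rho_0$, $g$ and the error law do not depend on $n$.
\end{ass}
\begin{ass}\label{af}
The errors have a positive differentiable density $f$ whose score $\psi=-f'/f$ is Lipschitz.
\end{ass}

Assumption \ref{af} holds for normal, logistic and Student errors. Write $\dot\psi$ for the derivative of $\psi$. Integration by parts with smooth cutoffs gives $\E\psi(\varepsilon_s)=0$, $\E\varepsilon_s\psi(\varepsilon_s)=1$, $\E\varepsilon_s^2\psi(\varepsilon_s)^2<\infty$ and
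\[
I_f=\E\psi(\varepsilon_s)^2=\E\dot\psi(\varepsilon_s)<\infty .
\]
Let $G^\infty$ be the counterpart of $G$ on $\Z^2$, and define
\[
\zeta_0=\sum_{t\ne0}G^\infty_{0t}u_t,\qquad m(x)=\E(\zeta_0\mid x_0=x),\qquad J=\sum_{t\ne0}(G^\infty_{0t})^2>0,
\]
\[
\cI=I_f\,\E\{\zeta_0-m(x_0)\}^2+J .
\]
Let $K$ be $G$ with its diagonal set to zero, write $m=(m(x_s))$, and put
\[
\Lambda_n=n^{-1/2}\sum_s\psi(\varepsilon_s)(Ku-m)_s .
\]

The rows of $G$ approach those of $G^\infty$ in $\ell^1$ as the distance to the boundary grows. The field $(x_s,\varepsilon_s)$ is ergodic because the errors are i.i.d. We may therefore apply the mean ergodic theorem to the averages below. In particular,
\[
\Var(\Lambda_n\mid X)=n^{-1}\{I_f\|Kg-m\|^2+I_f\sigma^2\|K\|_F^2+\tr K^2\}\xrightarrow{p}\cI .
\]

We shall use the following central limit theorem \cite{CS}. Take $O(n)$ centered variables with a dependency graph of bounded degree, whose third absolute moments sum to $O(n)$. Their sum divided by $\sqrt n$ is asymptotically normal whenever its variance converges. Given $X$, truncate the range of $K$ and the values of $Kg-m$, $\psi(\varepsilon_s)$ and $\varepsilon_s$, and recenter. This gives such a sum, with an arbitrarily small mean square error. Hence $\Lambda_n\xrightarrow{d}N(0,\cI)$.

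The groups are formed at a very fine scale. The next lemma shows that projecting on them still removes no more than the fixed function $m$.

\begin{lem}\label{projection}
Under Assumptions \ref{aW}--\ref{alattice}, $\|PKg-m\|^2=o_p(n)$.
\end{lem}
\begin{proof}
Both $P$ and conditional expectation are contractions. By approximation in $L^2$, we may thus replace $(Kg)_s$ by a bounded stationary function $\xi_s$ of $\{x_t:0<|t-s|\le k_0\}$, and $m(x)$ by $\E(\xi_0\mid x_0=x)$. Sites within $k_0$ of the boundary can be ignored.

Groups containing two sites within distance $k_0$ cover $O_p(Nnh^q)=o_p(n)$ sites. Setting $\xi$ to zero on them, Lemma \ref{lln}(b) gives $\|(P-P_0)\xi\|^2=o_p(n)$. A group of size $N$ is a random sample from its cell, so its mean differs from the cell mean by $O(1/N)$ in mean square. It remains to study the cell means.

Fix an integer $T$, and divide $[-T,T]^q$ into dyadic cubes of a fixed small side $\eta$. For a cell $e$ inside such a cube $Q$, put
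\[
Z_e(\xi)=\sum_s\xi_s\big(1\{x_s\in e\}-(h/\eta)^q1\{x_s\in Q\}\big).
\]
If $|s-t|>k_0$, then $\xi_s\xi_t$ involves neither $x_s$ nor $x_t$. The function in parentheses has Lebesgue integral zero and absolute integral at most $2h^q$. Conditioning on $Z$ and the other covariates, Lemma \ref{density}(a) bounds the expected product of the $s$th and $t$th terms by $C\eta^{\min(\alpha,1)}h^{2q}$. The remaining $O(n)$ pairs contribute $O(nh^q)$. Since $nh^q\to\infty$, summing over the $(2T/h)^q$ cells gives
\[
\limsup_n\,n^{-1}\sum_e\E|Z_e(\xi)|\le CT^q\eta^{\min(\alpha,1)/2}.
\]
The same holds for the constant vector $1$. If cell $e$ contains $n_e$ sites, and $\bar\xi_e$ and $\bar\xi_Q$ are the means over $e$ and $Q$, then
\[
n_e(\bar\xi_e-\bar\xi_Q)=Z_e(\xi)-\bar\xi_QZ_e(1).
\]
By the ergodic theorem, $\bar\xi_Q\xrightarrow{p}\E(\xi_0\mid x_0\in Q)$. As $\eta\to0$, these conditional means converge in $L^1$ to $\E(\xi_0\mid x_0)$. Let $n\to\infty$, then $\eta\to0$, then $T\to\infty$. This proves convergence in mean absolute value, which suffices because $\xi$ is bounded.
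\end{proof}

For the next lemma, let $\rho_n\to\rho_0$ be deterministic. Compute $B$, $\omega$ and $\hat a$ with $\rho_n$ in place of $\rho^*$ and $u=g+\varepsilon$ in place of $u^*$. Put $a^0_s=[\psi(\varepsilon_s)]$.

\begin{lem}\label{network}
Under Assumptions \ref{aW}--\ref{af}, $\sum_s\omega_s(\hat a_s-a^0_s)^2=o_p(n)$.
\end{lem}
\begin{proof}
We use McDiarmid's inequality \cite{McD}: if a function $U$ of $n$ independent variables changes by at most $b$ when one of them is changed, then $\E e^{\lambda(U-\E U)}\le e^{\lambda^2nb^2/8}$.

Condition on $X$ and the groups. Since $B=B^\circ$, the weight $\omega_s$ is independent of $\varepsilon_s$. It is $O(N^2)$, and changing one error changes $\omega$ by $O(N^2)$ in $\ell^1$. For a polylogarithmic function $\varphi$, the sum
\[
\sum_s\omega_s\{\varphi(x_s,u_s)-\E(\varphi(x_s,u_s)\mid X)\}
\]
therefore has mean zero and polylogarithmic differences. It is $o_p(n)$ uniformly over any $\exp(CN^2)$ such functions, and $\mathcal A_n$ has at most that many members.

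Put $\mathcal E_s(a)=\int\{a(x_s,g(x_s)+v)-\psi(v)\}^2f(v)\,dv$. By integration by parts, the expression in braces in (\ref{loss}) has conditional mean $\mathcal E_s(a)-I_f$. Apply the uniform bound to this expression and to $(a-a^0)^2$. Since $\E\sum_s\omega_s^{1+\nu/2}=O(n)$ and $[\psi]\to\psi$ in $L^2(f)$, we get
\[
\sum_s\omega_s(\hat a_s-a_s^0)^2\le2\min_{a\in\mathcal A_n}\sum_s\omega_s\mathcal E_s(a)+o_p(n).
\]

Logistic networks are dense in $L^2$ of any probability measure on a Euclidean space \cite{Hor}. By continuity, so are those with dyadic rational parameters. Given $\eta>0$, choose such a $\phi_2$ with $\int(\phi_2-\psi)^2f\le\eta$. As $\phi_2$ is bounded and Lipschitz,
\[
\mathcal E_s(a)\le2\eta+C_\eta\min\{1,(g(x_s)-\phi_1(x_s))^2\}.
\]
By H\"older's inequality we can then choose $\phi_1$ so that $\E\sum_s\omega_s\mathcal E_s(a)\le C\eta n$. This fixed $a$ belongs to $\mathcal A_n$ for all large $n$, and $\eta$ is arbitrary.
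\end{proof}

\begin{thm}\label{efficient}
Under Assumptions \ref{aW}--\ref{af} with $\alpha>q/2$,
\[
\sqrt n(\hat\rho-\rho_0)=\cI^{-1}\Lambda_n+o_p(1)\xrightarrow{d}N(0,\cI^{-1}),\qquad\hat{\cI}\xrightarrow{p}\cI .
\]
Moreover, there is a submodel indexed by $\rho$, in which only $g$ and the error scale vary with $\rho$, that is locally asymptotically normal with central sequence $\Lambda_n$ and information $\cI$. Thus $\hat\rho$ is asymptotically efficient. It would remain so if the covariate law were known and $f$ were known up to scale.
\end{thm}
\begin{proof}
Let $\rho_n=\rho_0+\delta$, where $\delta=\tau/\sqrt n$ and $\tau=\tau_n$ is bounded and deterministic. Denote the numerator in (\ref{update}), computed at $\rho_n$, by $\hat S_n$.

\emph{Step 1: expansion when $\rho_n$ is the true parameter.} In this case $u(\rho_n)=g+\varepsilon$, which we again call $u$. The vector $\omega$ is $\cG$-measurable and constant on groups. The loss (\ref{loss}) is therefore $\cG$-measurable, and $\hat a$ is attached. So is $a^0$, because $\varepsilon_s=u_s-g(x_s)$.

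Apply Lemma \ref{clt} with $a=\hat a-a^0$ and $b=[u]$. By the Cauchy--Schwarz inequality, the terms of (\ref{variance}) containing $c_sc_t$ sum to at most those containing $r_sv_t$. As $H$ is a contraction on each group and $B$ is summable,
\[
V\le C\sum_sr_s\omega_s\le C\sum_s\omega_s(\hat a_s-a^0_s)^2=o_p(n)
\]
by Lemma \ref{network}. Hence $\hat S_n=(a^0)'Q[u]+o_p(\sqrt n)$, where $Q=(I-P)B$. We may center $a^0$, because $1'Q=0$.

The matrix $Q$ has zero diagonal and bounded operator norm. By (\ref{small}), H\"older's inequality and Lemma \ref{projection},
\begin{equation}\label{QK}
\|Q-K\|_F^2=o_p(n),\qquad\|Qg-(Kg-m)\|^2=o_p(n).
\end{equation}
Now condition on $X$ and the groups. For independent pairs $(a_s,b_s)$, where $a_s$ is centered with a common variance $v$, and any fixed $Q$ with zero diagonal,
\[
\E(a'Qb)^2\le Cv\Big\{\|Q\E b\|^2+\sum_{s,t}Q_{st}^2\Var b_t\Big\}.
\]
Use this bound to remove the clipping from $a^0$ and then from $u$, and apply (\ref{QK}). The result is
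\begin{equation}\label{expansion}
n^{-1/2}\hat S_n=n^{-1/2}\sum_s\psi\{u_s(\rho_n)-g(x_s)\}\{Ku(\rho_n)-m\}_s+o_p(1).
\end{equation}
Similarly, $\|Q[u]-(Ku-m)\|^2=o_p(n)$ and $\tr(B^2)/n\xrightarrow{p}J$. Since $\omega_s\ge1$, Lemma \ref{network} gives $\|\hat a\|^2/n\xrightarrow{p}I_f$. Thus $\hat{\cI}\xrightarrow{p}\cI$.

\emph{Step 2: return to $\rho_0$.} Under $\rho_0$, the log likelihood ratio of $\rho_n$ to $\rho_0$ is
\[
\delta\Big\{\sum_s\psi(\varepsilon_s)z_s-\tr G\Big\}+O\{\delta^2(\|z\|^2+n)\}=O_p(1).
\]
Events whose probability vanishes under $\rho_n$ therefore have vanishing probability under $\rho_0$. So (\ref{expansion}) and the convergence of $\hat{\cI}$ hold under $\rho_0$, where $u(\rho_n)=u-\delta z$.

The difference quotients of $\psi$ are bounded and converge almost everywhere to $\dot\psi$. Also, $z$, $Ku-m$ and $Kz$ have bounded moments of order $2+\nu$. We may thus expand the right side of (\ref{expansion}) as
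\[
\Lambda_n-\frac{\tau}{n}\sum_s\big\{\dot\psi(\varepsilon_s)z_s(Ku-m)_s+\psi(\varepsilon_s)(Kz)_s\big\}+o_p(1).
\]
On $\Z^2$ we have $z_0=\zeta_0+G^\infty_{00}u_0$, and $\zeta_0-m(x_0)$ is centered given $(x_0,\varepsilon_0)$. The averages of the two terms therefore converge to $I_f\E\{\zeta_0-m(x_0)\}^2$ and $J$. Hence
\[
n^{-1/2}\hat S_n=\Lambda_n-\tau\cI+o_p(1).
\]
By Theorem \ref{uniform}, with probability arbitrarily close to one, $\rho^*$ is one of a bounded number of deterministic points $\rho_n$ of this kind. Substitution in (\ref{update}) proves the first assertion.

\emph{Step 3: the least favorable submodel.} Put $\gamma=G^\infty_{00}$. At $\rho_0+\delta$, take the regression function $g-\delta(m+\gamma g)$ and multiply the errors by $1-\delta\gamma$. Under $\rho_0$, the standardized residuals of this model are $\varepsilon_s-\delta e_s/(1-\delta\gamma)$, where
\[
e_s=(Ku-m)_s+(G_{ss}-\gamma)u_s .
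\]
The Jacobian contributes to the log likelihood ratio the amount
\[
\ln\det(I-\delta G)-n\ln(1-\delta\gamma)=-\delta\sum_s(G_{ss}-\gamma)-\tfrac12\tau^2J+o(1).
\]
Expand $\ln f$ to second order, treating the remainder as in Step 2. The log likelihood ratio is
\[
\tau\Lambda_n+\delta\sum_s(G_{ss}-\gamma)\{\psi(\varepsilon_s)u_s-1\}-\frac{\tau^2}{2}\Big\{\frac1n\sum_s\dot\psi(\varepsilon_s)e_s^2+J\Big\}+o_p(1).
\]
The second term has mean zero and vanishing variance, since $\sum_s(G_{ss}-\gamma)^2=o(n)$. The whole expression is therefore $\tau\Lambda_n-\tau^2\cI/2+o_p(1)$.

By the convolution theorem \cite[Section 3.11]{VW}, the limit law of any estimator that is regular in this submodel is $N(0,\cI^{-1})$ convolved with another law. By Le Cam's third lemma, $\hat\rho$ is regular there, and it attains this bound.
\end{proof}

\section{Sharpness of the Smoothness Condition}

Below the threshold, a weak interaction between neighboring covariates can imitate the spatial lag at a scale too fine for the sample to resolve. The proof uses random perturbations on small cubes, as in \cite{RTLV}. It also uses the idea, due to Le Cam and Yang \cite{LY}, that local asymptotic normality survives the loss of latent variables.

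\begin{thm}\label{lower}
Let $0<\alpha<q/2$, let $W$ satisfy Assumption \ref{aW}, and let the errors be standard normal. If $L$ is large enough, then for every $\tau>0$ and every sequence of estimators $\check\rho$,
\[
\liminf_{n\to\infty}\ \sup\ \PP\big(\sqrt n\,|\check\rho-\rho_0|\ge\tau\big)\ge\tfrac12 .
\]
The supremum is over $\rho_0$, Borel functions with $|g|\le1$, and covariate laws, subject to Assumptions \ref{arho}, \ref{ag} and \ref{aX}.
\end{thm}
\begin{proof}
Put $\delta=2\tau/\sqrt n$. In this proof let $h=n^{-\beta}$, where $1/q<\beta<1/(2\alpha)$. Then $nh^q\to0$ at a polynomial rate, and $\delta h^{-\alpha}\to0$. We pass to subsequences so that all bounded numerical sequences below converge.

\emph{Step 1: two mixtures of models.} Let $g$ be random and constant on each cube of the grid $h\Z^q$, with independent values uniform on $[-1,1]$. Write $g_s=g(x_s)$. Under $\PP_0$, let $\rho=0$, and let the covariates be i.i.d., independent of $g$, with density $\prod_{i=1}^q(\pi\cosh x_i)^{-1}$. The law $\PP_1$ differs only in having $\rho=\delta$.

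Let $a$ and $b$ be bounded functions on $[-1,1]$ with integral zero. Let $\chi$ be smooth and $\Z^q$-periodic, with values in $[0,1]$, and vanishing near the faces of the unit cube. Put $\chi_s=\chi(x_s/h)$, and define $\PP_2$ by
\[
\frac{d\PP_2}{d\PP_0}=\frac{e^{\delta\mathcal H}}{\E_0e^{\delta\mathcal H}},\qquad\mathcal H=\sum_{s,t}w_{st}\,\chi_sa(g_s)\,\chi_tb(g_t).
\]
Under $\PP_2$ we still have $\rho=0$ and independent normal errors. Given $g$, the log density of $X$ gains the term $\delta\mathcal H$, up to a constant. Its derivatives of order $i\ge1$ are $O(\delta h^{-i})$, and its H\"older constant in Assumption \ref{aX} is $O(\delta h^{-\alpha})=o(1)$. The density of each $x_s$ changes by a factor $1+O(\delta)$. For large $n$, both $\PP_1$ and $\PP_2$ are therefore mixtures of admissible models.

Let $L_i=d\PP_i/d\PP_0$, as functions of $(g,X,Y)$. We claim that $L_2$ is bounded in $L^2(\PP_0)$. Given $g$, McDiarmid's inequality bounds every exponential moment of $\delta\{\mathcal H-\E_0(\mathcal H\mid g)\}$. Moreover $\E_0(\mathcal H\mid g)=nM_aM_b$, where $M_a=\E_0\{\chi_sa(g_s)\mid g\}$ and $M_b$ is defined likewise. Each is a sum of independent centered variables, and is sub-Gaussian with variance proxy $O(h^q)$. Since $\sqrt nh^q\to0$, we get $\E_0e^{\lambda\delta\mathcal H}=O(1)$ for each real $\lambda$, which proves the claim.

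\emph{Step 2: reduction to independent sites.} We now work under $\PP_0$. Call a site crowded if its cube contains the covariate of another site. There are $o_p(n)$ crowded sites. With probability tending to one, no cube contains two adjacent sites, and no cube contains more than a fixed number of sites.

Consider $\sum_{s,t}w_{st}\xi_s\zeta_t$, where
\[
(\xi_s,\zeta_s)=(\varepsilon_s,u_s)\ \text{ for }i=1,\qquad(\xi_s,\zeta_s)=(\chi_sa(g_s),\chi_sb(g_s))\ \text{ for }i=2 .
\]
Given $X$ in the event above, its terms are centered and have a dependency graph of bounded degree. Those touching crowded sites thus contribute $o_p(\sqrt n)$. At each crowded site, replace $(g_s,\varepsilon_s)$ by a fresh independent copy. The new triples $(x_s,\tilde g_s,\tilde\varepsilon_s)$ are i.i.d. Let $U_i$ be $\delta$ times the sum computed from them. Since
\[
\ln L_1=\delta\varepsilon'Wu-\tfrac12\delta^2(\|Wu\|^2+\tr W^2)+o(1),
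\]
we have $\ln L_i=U_i-c_i+o_p(1)$ for constants $c_1,c_2$. Here $U_1$ is asymptotically normal with variance $2c_1$. So $L_1$ converges in law to a variable with mean one, and is uniformly integrable, as is $L_2$.

\emph{Step 3: the observed likelihood ratios.} Let $\mathcal O$ be generated by $X$, all $\tilde u_s=\tilde g_s+\tilde\varepsilon_s$, and the original $u_s$ at crowded sites. It contains the observed data. Given $\mathcal O$, the pairs $(\tilde g_s,\tilde\varepsilon_s)$ are independent. Hence
\[
\bar U_i=\E_0(U_i\mid\mathcal O)=\delta\sum_{s,t}w_{st}\bar\xi_s\bar\zeta_t ,
\]
where bars on $\xi_s,\zeta_s$ denote conditional means given $(x_s,\tilde u_s)$. The conditional variance of $U_i$ is an average of locally dependent terms, and converges in probability to a constant. By the central limit theorem quoted in Section \ref{seceff}, the conditional law of $U_i-\bar U_i$ tends to a fixed normal law. The pair $(\bar U_1,\bar U_2)$ tends to a centered normal pair $(Z_1,Z_2)$.

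Uniform integrability now shows that $\E_0(L_i\mid\mathcal O)$ is a constant multiple of $e^{\bar U_i}$, up to $o_p(1)$. These variables have mean one and are uniformly integrable. They therefore converge jointly in law to $\exp(Z_i-\frac12\Var Z_i)$. The total variation distance between $\PP_1$ and $\PP_2$ on $\mathcal O$ tends to that between two Gaussian shifts, which is at most $\{\Var(Z_1-Z_2)\}^{1/2}$.

\emph{Step 4: choice of $a$, $b$ and $\chi$.} The functions $\E\{a(\tilde g_s)\mid\tilde u_s\}$ are dense among the centered square integrable functions of $\tilde u_s$. Indeed, a centered $\varphi$ orthogonal to all of them satisfies $\E\varphi(v+\varepsilon_s)=0$ for almost every $v\in[-1,1]$. It then vanishes, by completeness of the normal location family.

Choose $a$ and $b$ so that their conditional means approximate $\E(\tilde\varepsilon_s\mid\tilde u_s)$ and $\tilde u_s$, respectively. Then choose $\chi$ close to $1$ in $L^2$ of the unit cube. This makes $\Var(Z_1-Z_2)$ smaller than any prescribed $\eta^2$. An estimator cannot be at distance less than $\delta/2$ from both $0$ and $\delta$. Its error probabilities under $\PP_1$ and $\PP_2$ thus sum to at least $1-\eta-o(1)$. Since $\eta$ is arbitrary, the theorem follows.
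\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{BWBS} T.~B. Berrett, Y. Wang, R.~F. Barber and R.~J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B}, 82:175--197, 2020.
\bibitem{Bol} E. Bolthausen. On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.}, 10:1047--1050, 1982.
\bibitem{BJW} S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, version of 2026.
\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.}, 32:1985--2028, 2004.
\bibitem{DML} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.
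\bibitem{CJ} F. Comets and M. Jan\v{z}ura. A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{J. Appl. Probab.}, 35:608--621, 1998.
\bibitem{Cox} D.~D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.}, 37:271--288, 1985.
\bibitem{DVV} N. Debarsy, V. Verardi and C. Vermandele. Semiparametrically efficient estimation of linear regression models with spillovers. LEM working paper 2024-04, 2024.
\bibitem{DN} S.~G. Donald and W.~K. Newey. Series estimation of semilinear models. \emph{J. Multivariate Anal.}, 50:30--40, 1994.
\bibitem{Gen} G. Geniaux. Flexible nonlinear spatial autoregressive models under spatial confounding: a gradient boosting approach with closed-form estimation. arXiv:2611.16592, 2026.
\bibitem{GK} X. Guyon and H.~R. K\"unsch. Asymptotic comparison of estimators in the Ising model. In \emph{Lecture Notes in Statistics} 74, pages 177--198. Springer, 1992.
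\bibitem{Hor} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.
\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709, 2005.
\bibitem{JMS} J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.
\bibitem{KP} H.~H. Kelejian and I.~R. Prucha. Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. \emph{J. Econometrics}, 157:53--67, 2010.
\bibitem{KNBW} I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. \emph{Ann. Statist.}, 50:3388--3414, 2022.
\bibitem{LY} L. Le Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.
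\bibitem{Lee} L.-F. Lee. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica}, 72:1899--1925, 2004.
\bibitem{LL} X. Lin and L.-F. Lee. GMM estimation of spatial autoregressive models with unknown heteroskedasticity. \emph{J. Econometrics}, 157:34--52, 2010.
\bibitem{MSZ} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. In \emph{Proc. ICML}, 2018.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{NR} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem{RMN} J.~M. Robins, S.~D. Mark and W.~K. Newey. Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48:479--495, 1992.
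\bibitem{RTLV} J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321, 2009.
\bibitem{Rob} P.~M. Robinson. Efficient estimation of the semiparametric spatial autoregressive model. \emph{J. Econometrics}, 157:6--17, 2010.
\bibitem{Ros} P.~R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. \emph{J. Amer. Statist. Assoc.}, 79:565--574, 1984.
\bibitem{SJ} L. Su and S. Jin. Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. \emph{J. Econometrics}, 157:18--33, 2010.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{WA} W. Wang and B. Andrews. Partially specified spatial autoregressive model with artificial neural network. arXiv:1801.07822, 2018.
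\bibitem{ZY} Y.-Q. Zhang and G.-R. Yang. Statistical inference of partially specified spatial autoregressive model. \emph{Acta Math. Appl. Sin. Engl. Ser.}, 31:1--16, 2015.
\end{thebibliography}
}
\end{document}
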